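\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\ind{\mathbf{1}}

\title[A short proof of the SQF series expansion]{The ``Shortest Queue First''
policy with exponential service times: a short proof of the series expansion
in the asymmetric case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a stable system of two queues with Poisson arrivals and exponential
service times, served under the \textit{Shortest Queue First} policy. Guillemin
and Simonian reduced its stationary workload distribution to a vector function
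$\mathbf{M}$ satisfying
$$
\mathbf{M} = Q_1 \cdot \mathbf{M}\circ h_1 + Q_2 \cdot \mathbf{M}\circ h_2 + \mathbf{L},
$$
and expanded $\mathbf{M}(z)$, for real $z>0$, in a series over the semi-group
generated by $h_1$ and $h_2$. We prove this theorem directly from the
definition of the queue, using one bounded test function and one convexity
lemma. Algebraic curves, analytic continuation and the original smoothness
assumptions on the stationary distribution are not needed. The series converges
absolutely and uniformly for $z \geq 0$. We also show that the linear equation
for the one unknown constant in $\mathbf{L}$ is never degenerate.
\end{abstract}

\maketitle


\section{Introduction}


Two queues $\sharp 1$ and $\sharp 2$, with workloads $U_1$ and $U_2$, share a
server of unit speed. Under the \textit{Shortest Queue First} (SQF) policy,
\begin{itemize}
\item when both workloads are positive, the smaller one is served, a tie going
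to queue $\sharp 1$;
\item when exactly one workload is positive, that one is served;
\item otherwise the server waits.
\end{itemize}
We assume throughout that arrivals are Poisson, that service times are
exponential and that the total load is less than 1. Guillemin and Simonian
analysed this system in [\textbf{Gui13a}] for two identical queues, and in
[\textbf{Gui13b}] for arbitrary rates. They expressed the stationary Laplace
transform of $(U_1,U_2)$ through two functions $M_1$, $M_2$ of one variable,
which leads to the following.

\begin{problem}
\label{prob}
Show that $\mathbf{M} = (M_1 \;\; M_2)^T$ obeys an equation
$$
\mathbf{M}(z) = Q_1(z)\,\mathbf{M}(h_1(z)) + Q_2(z)\,\mathbf{M}(h_2(z)) + \mathbf{L}(z),
\qquad z>0,
$$
with explicit coefficients, and that iterating it gives a series converging to
$\mathbf{M}$.
\end{problem}

Its solution is the main result of [\textbf{Gui13b}] (Proposition 4.1 and
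Theorem 4.1 there), and we know of no other proof. That proof starts from the
balance equations of [\textbf{Gui13a}]. These are derived by a smoothing
procedure, assuming that the stationary distribution has regular densities, and
the transforms are then continued analytically by comparison with a priority
queue. The maps $h_1$, $h_2$ are built from involutions on two rational cubics.
Convergence is obtained by computing the limits of all coefficients at infinity.

Here two observations replace these steps.
\begin{itemize}
\item The test function $(e^{-s_1u_1-s_2u_2}-1)\ind_{\{u_1<u_2\}}$ is
discontinuous in the plane, but it is continuous along the path of the workload
between arrivals. It is also bounded for all the values of $(s_1,s_2)$ that we
need, negative $s_1$ included. Dynkin's formula thus gives the balance equations
directly, without densities, smoothing or continuation.
\item By convexity, the two relevant zeros of the $j$-th kernel lie on opposite
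sides of the interval $[\lambda_j-\mu_j,0]$, where $\lambda_j$ and $\mu_j$ are
the arrival and service rates of queue $\sharp j$. This shows at once that the
linear system for $\mathbf{M}$ is invertible, that $h_j$ moves every point to
the right by at least a fixed amount, and that the leading coefficient of $Q_j$
is less than $\lambda_j/\mu_j$. The zeros are never computed.
\end{itemize}

Several ingredients are taken from [\textbf{Gui13a}] and [\textbf{Gui13b}]: the
functions $M_j$, the restriction of exponentials to the cone $u_1<u_2$, the
elimination of a boundary transform between two zeros of a kernel, and the
control of the iteration by the size of $Q_j$ at infinity. No result of those
papers is assumed. Exponential test functions and the convexity of kernels are
standard tools for queueing networks, see [\textbf{Bra23}] and
[\textbf{Miy11}]. Related equations with commuting maps are solved by iteration
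in [\textbf{Ada22}] and [\textbf{Dim25}].

Section \ref{GR} derives the balance equations and Section \ref{ZK} locates the
zeros of the kernels. \textbf{Problem \ref{prob}} is solved in Section
\ref{FE}, with the same coefficients as in [\textbf{Gui13b}]. Section \ref{EQ}
is a complement on the unknown constant and the empty queue probabilities.


\section{General results}
\label{GR}


\subsection{Main assumptions}

Queue $\sharp j$, $j\in\{1,2\}$, receives a Poisson stream of rate
$\lambda_j>0$. Its service times are copies of an exponential variable
$\mathcal{T}_j$ with mean $1/\mu_j$. The streams and all service times are
independent. We set $\lambda=\lambda_1+\lambda_2$ and
$\varrho_j=\lambda_j/\mu_j$, and we assume that $\varrho=\varrho_1+\varrho_2<1$.
Two classical facts about the Markov process $\mathbf{U}_t=(U_1(t),U_2(t))$ will
be used.

First, $U_1+U_2$ is the workload of an $M/G/1$ queue with load $\varrho$. From
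level $w$ it empties in mean time $w/(1-\varrho)$, and it is empty with
stationary probability $1-\varrho$ [\textbf{Asm03}]. Hence $\mathbf{U}$
regenerates at the origin, and its unique stationary distribution $\Phi$ is the
normalised mean occupation measure of a cycle. Service never brings $\mathbf{U}$
onto the half-line $u_1=u_2>0$, and a jump lands there with probability 0. We may
therefore take for state space $\mathcal{U}$ the closed quadrant minus this
half-line. On $\mathcal{U}$ the tie rule plays no role, so indexes 1 and 2 can be
exchanged in every argument.

The second fact is Dynkin's formula (see [\textbf{Dav84}]). Let $\theta$ be
bounded and measurable on $\mathcal{U}$. Suppose that, between arrivals,
$t\mapsto\theta(\mathbf{U}_t)$ is continuous and piecewise $C^1$ with bounded
right derivative $\dot\theta(\mathbf{U}_t)$. Put
$\mathcal{A}\theta=\dot\theta+\mathcal{B}\theta$, where
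$$
\mathcal{B}\theta(\mathbf{u}) = \lambda_1\E\,\theta(u_1+\mathcal{T}_1,u_2)
+\lambda_2\E\,\theta(u_1,u_2+\mathcal{T}_2)-\lambda\,\theta(\mathbf{u}).
$$
Compensating the Poisson jumps gives, for any stopping time $\tau$ with finite
mean,
\begin{equation}
\E\,\theta(\mathbf{U}_\tau)-\E\,\theta(\mathbf{U}_0)
=\E\int_0^\tau \mathcal{A}\theta(\mathbf{U}_t)\,\mathrm{d}t .
\label{Dynkin}
\end{equation}
With $\tau=1$ and $\mathbf{U}_0$ distributed as $\Phi$, this reads
$\int\mathcal{A}\theta\,\mathrm{d}\Phi=0$.

\subsection{Functional equations}

All variables below are real. For $\mathbf{U}=(U_1,U_2)$ with distribution
$\Phi$, define
\begin{align*}
F_1(s_1,s_2)&=\E\big[e^{-s_1U_1-s_2U_2}\ind_{\{0<U_1<U_2\}}\big], &
G_1(s)&=\E\big[e^{-sU_1}\ind_{\{0=U_2<U_1\}}\big],\\
F_2(s_1,s_2)&=\E\big[e^{-s_1U_1-s_2U_2}\ind_{\{0<U_2<U_1\}}\big], &
G_2(s)&=\E\big[e^{-sU_2}\ind_{\{0=U_1<U_2\}}\big].
\end{align*}
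The Laplace transform of $\Phi$ is $1-\varrho+F_1+G_1+F_2+G_2$. For $z\geq0$, let
$M_j(z)=\E\,m_j(z,\mathbf{U})$, where
\begin{align*}
m_1(z,\mathbf{u})&=e^{-2zu_2-\mu_1(u_2-u_1)}\ind_{\{u_1<u_2\}},\\
m_2(z,\mathbf{u})&=e^{-2zu_1-\mu_2(u_1-u_2)}\ind_{\{u_2<u_1\}}.
\end{align*}
Clearly $0\leq M_j\leq1$. Moreover
$M_1(z)=G_2(2z+\mu_1)+F_1(-\mu_1,2z+\mu_1)$, and symmetrically for $M_2$, which
is the definition used in [\textbf{Gui13b}]. Next set
$$
q_j(s)=\frac{\lambda_j\mu_j}{\mu_j+s},\qquad
K(s_1,s_2)=\lambda-q_1(s_1)-q_2(s_2)
=\frac{\lambda_1s_1}{\mu_1+s_1}+\frac{\lambda_2s_2}{\mu_2+s_2},
$$
and define the kernels $K_j(s_1,s_2)=s_j-K(s_1,s_2)$. Finally, let
$$
H(s_1,s_2)=q_1(s_1)M_1\Big(\frac{s_1+s_2}{2}\Big)
-q_2(s_2)M_2\Big(\frac{s_1+s_2}{2}\Big)
$$
and, with $c=H(0,0)=\lambda_1M_1(0)-\lambda_2M_2(0)$,
\begin{equation}
J_1(s)=(1-\varrho)(\lambda_1-q_1(s))+c,\qquad
J_2(s)=(1-\varrho)(\lambda_2-q_2(s))-c.
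\label{J}
\end{equation}

\begin{prop}
\label{balance}
\textbf{a)} For $s_1>-\mu_1$, $s_2\geq0$ and $s_1+s_2\geq0$, the transform
$F_1(s_1,s_2)$ is finite and
\begin{equation}
K_1(s_1,s_2)F_1(s_1,s_2)+K_2(s_1,s_2)G_2(s_2)=J_2(s_2)+H(s_1,s_2).
\label{bal1}
\end{equation}
For $s_2>-\mu_2$, $s_1\geq0$ and $s_1+s_2\geq0$, the transform $F_2(s_1,s_2)$ is
finite and
\begin{equation}
K_2(s_1,s_2)F_2(s_1,s_2)+K_1(s_1,s_2)G_1(s_1)=J_1(s_1)-H(s_1,s_2).
\label{bal2}
\end{equation}

\textbf{b)} The limits $\psi_j(0)=\lim_{s\uparrow+\infty}sG_j(s)$ exist, with
$$
\psi_1(0)=\lambda_1(1-\varrho)+c,\qquad \psi_2(0)=\lambda_2(1-\varrho)-c.
$$
\end{prop}

\begin{proof}
Exchanging the indexes changes the signs of $H$ and $c$, so it is enough to
prove \eqref{bal1} and the formula for $\psi_2(0)$.

\textbf{a)} Let $2z=s_1+s_2$ and
$$
g_{\mathbf{s}}(\mathbf{u})=e^{-s_1u_1-s_2u_2}\ind_{\{u_1<u_2\}},
\qquad \theta=g_{\mathbf{s}}-g_{\mathbf{0}}.
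$$
Since $s_1u_1+s_2u_2=2zu_1+s_2(u_2-u_1)$, we have $0\leq g_{\mathbf{s}}\leq1$.
In particular $F_1$ is finite. Between arrivals, $\mathbf{U}$ cannot enter the
cone $\{u_1<u_2\}$, and it can leave the cone only through the origin, where
$\theta$ tends to $0=\theta(\mathbf{0})$. Thus \eqref{Dynkin} applies to
$\theta$, with
$$
\dot\theta=\big(s_1\ind_{\{u_1>0\}}+s_2\ind_{\{u_1=0\}}\big)\,g_{\mathbf{s}}.
$$

An arrival at queue $\sharp1$ takes the process out of the cone when
$\mathcal{T}_1>u_2-u_1>0$. An arrival at queue $\sharp2$ takes it into the cone
when $\mathcal{T}_2>u_1-u_2\geq0$. In both cases the overshoot beyond the
diagonal is again exponential. Hence, for $\mathbf{u}\in\mathcal{U}$,
\begin{align*}
\lambda_1\E\,g_{\mathbf{s}}(u_1+\mathcal{T}_1,u_2)
&=q_1(s_1)\big[g_{\mathbf{s}}(\mathbf{u})-m_1(z,\mathbf{u})\big],\\
\lambda_2\E\,g_{\mathbf{s}}(u_1,u_2+\mathcal{T}_2)
&=q_2(s_2)\big[g_{\mathbf{s}}(\mathbf{u})+m_2(z,\mathbf{u})
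+\ind_{\{\mathbf{u}=\mathbf{0}\}}\big].
\end{align*}
Integrating, we get
$\int\mathcal{B}g_{\mathbf{s}}\,\mathrm{d}\Phi
=-K(F_1+G_2)-H+\Phi(\{\mathbf{0}\})\,q_2(s_2)$.
Subtract the same identity at $\mathbf{s}=\mathbf{0}$ and add
$\int\dot\theta\,\mathrm{d}\Phi=s_1F_1+s_2G_2$. The result is
\begin{equation}
\int\mathcal{A}\theta\,\mathrm{d}\Phi
=K_1F_1+K_2G_2-H+c-\Phi(\{\mathbf{0}\})\big(\lambda_2-q_2(s_2)\big).
\label{gen}
\end{equation}
The left-hand side is 0 and $\Phi(\{\mathbf{0}\})=1-\varrho$, which gives
\eqref{bal1}.

\textbf{b)} At $(s_1,s_2)=(0,s)$, equation \eqref{bal1} reads
$$
sG_2(s)=J_2(s)+H(0,s)+K(0,s)\big[F_1(0,s)+G_2(s)\big].
$$
As $s\uparrow+\infty$, $K(0,s)$ stays bounded, while $F_1(0,s)$, $G_2(s)$ and
$H(0,s)$ tend to 0 by dominated convergence. Finally,
$J_2(s)\to\lambda_2(1-\varrho)-c$.
\end{proof}

By part \textbf{b)}, $J_j(s)=(1-\varrho)(\lambda-q_j(s))-\psi_{3-j}(0)$. So
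$J_1$ and $J_2$ are the functions of the same name in [\textbf{Gui13b}].


\section{Zeros of kernels}
\label{ZK}


\begin{lemma}
\label{zeros}
\textbf{a)} For $x>0$, the function $s\mapsto K_1(s,x)$ (resp.
$s\mapsto K_2(x,s)$) has exactly one positive zero $\xi_1^+(x)$ (resp.
$\xi_2^+(x)$), and $\xi_j^+(x)<\min(\lambda,\varrho x)$.

\textbf{b)} For $z\geq0$, the function $s\mapsto K_1(s,2z-s)$ (resp.
$s\mapsto K_2(2z-s,s)$) has exactly one negative zero $a_1(z)$ (resp. $a_2(z)$),
and $-\mu_j<a_j(z)<\lambda_j-\mu_j$.
\end{lemma}

\begin{proof}
By symmetry, take $j=1$. The kernel $K_1(s,x)=s-\lambda+q_1(s)+q_2(x)$ is convex
on $\{s>-\mu_1,\ x>0\}$, and
$$
K_1(s,x)=\frac{s(s+\mu_1-\lambda_1)}{s+\mu_1}-\frac{\lambda_2x}{x+\mu_2}.
$$
For $x>0$ the second fraction lies in $(0,\lambda_2)$. The first fraction is at
most 0 for $s<-\mu_1$ and for $\lambda_1-\mu_1\leq s\leq0$, so $K_1<0$ there. It
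tends to $+\infty$ as $s\downarrow-\mu_1$ and as $s\uparrow+\infty$.

A convex function that is negative at one end of an interval and tends to
$+\infty$ at the other end has exactly one zero in it. Apply this on
$(-\mu_1,\lambda_1-\mu_1]$ with $x=2z-s$ to obtain \textbf{b)}. Apply it on
$[0,+\infty)$ with $x$ fixed to obtain $b=\xi_1^+(x)$. The relation $b=K(b,x)$
gives $b<\lambda$ and $b<\varrho_1b+\varrho_2x\leq\varrho\max(b,x)$. As
$\varrho<1$, this forces $b<\varrho x$.
\end{proof}

For $z\geq0$, write $a_j=a_j(z)$ and define the following functions of $z$:
\begin{equation}
x_j=2z-a_j,\qquad b_j=\xi_j^+(x_j),\qquad h_j(z)=\frac{b_j+x_j}{2},
\label{defh}
\end{equation}
\begin{equation}
r_j=\frac{q_j(b_j)}{q_j(a_j)},\qquad
p_j=\frac{q_{3-j}(x_j)}{q_j(a_j)},\qquad
\kappa_j=\frac{x_j-a_j}{x_j-b_j}.
\label{defr}
\end{equation}
Let $\delta=\frac12\min(\mu_1-\lambda_1,\mu_2-\lambda_2)>0$.

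\begin{corol}
\label{bounds}
For all $z\geq0$,
$$
h_j(z)>z+\delta,\qquad q_j(a_j)>\mu_j,\qquad 0<r_j<\varrho_j,\qquad
0<p_1p_2<\varrho_1\varrho_2.
$$
Moreover $x_j>2(z+\delta)$, and both $p_j$ and $\kappa_j-1$ are $O(1/(1+z))$
uniformly in $z\geq0$.
\end{corol}

\begin{proof}
From $a_j<-2\delta$ and $b_j>0$ we get $x_j>2(z+\delta)$ and
$h_j(z)-z=(b_j-a_j)/2>\delta$. The function $q_j$ is positive and decreasing on
$(-\mu_j,+\infty)$, with $q_j(\lambda_j-\mu_j)=\mu_j$ and $q_j(0)=\lambda_j$.
Hence $q_j(a_j)>\mu_j$, while $q_j<\lambda_j$ at positive arguments. This bounds
$r_j$ and $p_1p_2$. Finally,
\[
0<p_j<\frac{\lambda_{3-j}\mu_{3-j}}{\mu_jx_j},\qquad
0<\kappa_j-1=\frac{b_j-a_j}{x_j-b_j}<\frac{\lambda+\mu_j}{(1-\varrho)x_j}.
\qedhere
\]
\end{proof}


\section{Solving the functional equations}


\subsection{Functional equation and series for $M_1$ and $M_2$}
\label{FE}

Let $d=1-p_1p_2$, so that $d>1-\varrho_1\varrho_2>0$. Define
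\begin{equation}
Q_1=\frac{\kappa_1}{d}\begin{pmatrix} r_1&-p_1\\ p_2r_1&-p_1p_2\end{pmatrix},
\qquad
Q_2=\frac{\kappa_2}{d}\begin{pmatrix} -p_1p_2&p_1r_2\\ -p_2&r_2\end{pmatrix},
\label{defQ}
\end{equation}
\begin{equation}
\mathbf{L}=\frac1d\begin{pmatrix}\ell_1+p_1\ell_2\\ p_2\ell_1+\ell_2\end{pmatrix},
\qquad\text{where}\quad
\ell_j=\frac{(\kappa_j-1)\,J_{3-j}(x_j)}{q_j(a_j)}.
\label{defL}
\end{equation}

\begin{prop}
\label{funct}
For all $z\geq0$, the vector $\mathbf{M}=(M_1\;\;M_2)^T$ satisfies
\begin{equation}
\mathbf{M}(z)=Q_1(z)\,\mathbf{M}(h_1(z))+Q_2(z)\,\mathbf{M}(h_2(z))+\mathbf{L}(z).
\label{equ}
\end{equation}
\end{prop}

\begin{proof}
The points $(a_1,x_1)$ and $(b_1,x_1)$ lie in the domain of \eqref{bal1}. At both
of them $K_1=0$, hence $K_2=s_2-s_1$. Therefore
\begin{align*}
(x_1-a_1)G_2(x_1)&=J_2(x_1)+q_1(a_1)M_1(z)-q_2(x_1)M_2(z),\\
(x_1-b_1)G_2(x_1)&=J_2(x_1)+q_1(b_1)M_1(h_1(z))-q_2(x_1)M_2(h_1(z)).
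\end{align*}
The first left-hand side is $\kappa_1$ times the second. Eliminating $G_2(x_1)$
and dividing by $q_1(a_1)$ gives the first of the equations
\begin{align*}
M_1-p_1M_2&=\kappa_1\,(r_1\,M_1\circ h_1-p_1\,M_2\circ h_1)+\ell_1,\\
M_2-p_2M_1&=\kappa_2\,(r_2\,M_2\circ h_2-p_2\,M_1\circ h_2)+\ell_2.
\end{align*}
The second follows in the same way from \eqref{bal2} at $(x_2,a_2)$ and
$(x_2,b_2)$. Multiplying this system by
$\frac1d\left(\begin{smallmatrix}1&p_1\\ p_2&1\end{smallmatrix}\right)$ gives
\eqref{equ}.
\end{proof}

For a word $\mathbf{i}=(i_1,\dots,i_k)\in\{1,2\}^k$, write
$h_{\mathbf{i}}=h_{i_1}\circ\dots\circ h_{i_k}$ and
$$
Q_{\mathbf{i}}(z)=Q_{i_k}(z)\;Q_{i_{k-1}}(h_{i_k}(z))\cdots
Q_{i_1}(h_{i_2}\circ\dots\circ h_{i_k}(z)).
$$
For $k=0$ these are the identity map and the unit matrix. We can now prove the
theorem of Guillemin and Simonian.

\begin{theorem}
\label{main}
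Assume Poisson arrivals, exponential service times and $\varrho<1$. Then
\begin{equation}
\mathbf{M}(z)=\sum_{k=0}^{+\infty}\;\sum_{\mathbf{i}\in\{1,2\}^k}
Q_{\mathbf{i}}(z)\,\mathbf{L}(h_{\mathbf{i}}(z))
\label{series}
\end{equation}
for all real $z\geq0$. The series converges absolutely and uniformly on
$[0,+\infty)$, and $\mathbf{M}$ is the only bounded solution of \eqref{equ} on
that interval.
\end{theorem}

\begin{proof}
Use the maximum norm on $\R^2$ and the induced matrix norm. By \eqref{defQ} and
Corollary \ref{bounds}, $Q_1$ and $Q_2$ differ from $\mathrm{diag}(r_1,0)$ and
$\mathrm{diag}(0,r_2)$ by $O(1/(1+z))$. Since $r_1+r_2<\varrho$, there is a
constant $C$ such that
$$
\|Q_1(z)\|+\|Q_2(z)\|\leq\varrho+\frac{C}{1+z},\qquad z\geq0.
$$
Any composition of $n$ maps $h_j$ takes values in $[n\delta,+\infty)$. Bound
$\|Q_{\mathbf{i}}\|$ by the product of the norms of its factors, and sum over
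$i_1$, then over $i_2$, and so on. This gives
$$
\sum_{\mathbf{i}\in\{1,2\}^k}\|Q_{\mathbf{i}}(z)\|\leq
\pi_k:=\prod_{n=0}^{k-1}\Big(\varrho+\frac{C}{1+n\delta}\Big),\qquad z\geq0.
$$
As $\pi_{k+1}/\pi_k\to\varrho<1$, the sum $\sum_k\pi_k$ is finite. The vector
$\mathbf{L}$ is bounded, by Corollary \ref{bounds} and because $J_1$, $J_2$ are
bounded on $[0,+\infty)$. So the series converges absolutely and uniformly.

Let $\mathbf{X}$ be a bounded solution of \eqref{equ}. Iterating the equation $N$
times shows that $\mathbf{X}(z)$ differs from the partial sum of \eqref{series}
over $k<N$ by
$\sum_{\mathbf{i}\in\{1,2\}^N}Q_{\mathbf{i}}(z)\mathbf{X}(h_{\mathbf{i}}(z))$.
This remainder has norm at most $\pi_N\sup\|\mathbf{X}\|$, which tends to 0.
Hence $\mathbf{X}$ equals the series. By Proposition \ref{funct}, $\mathbf{M}$ is
such a solution.
\end{proof}

\begin{remark}
For $z>0$, the maps $h_j$ and the coefficients $Q_j$, $\mathbf{L}$ are exactly
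those of [\textbf{Gui13b}, Proposition 4.1]. In that paper, $\alpha_1$ is the
root $w<-z$ of $K_1(z+w,z-w)=0$, and $\gamma_2$ is the root $w>z$ of
$K_2(z+w,z-w)=0$. By Lemma \ref{zeros}, the notations correspond as follows, with
theirs on the right:
\begin{align*}
a_1&=z+\alpha_1=\xi_1^-(s_2), & x_1&=z-\alpha_1=s_2, & b_1&=\xi_1^+(s_2),\\
a_2&=z-\gamma_2=\xi_2^-(s_1), & x_2&=z+\gamma_2=s_1, & b_2&=\xi_2^+(s_1).
\end{align*}
Multiply numerators and denominators in \eqref{defQ} and \eqref{defL} by
$-q_1(a_1)q_2(a_2)$. Then $d$ becomes their determinant
$D=q_1(x_2)q_2(x_1)-q_1(a_1)q_2(a_2)$, the two matrices become their $\Pi_1$ and
$\Pi_2$, the factors $\kappa_j/D$ are their $k_j$, and \eqref{defL} becomes their
formula for $\mathbf{L}$.
\end{remark}

\subsection{The constant $c$ and the empty queue probabilities}
\label{EQ}

The proof of the main theorem is complete. As in [\textbf{Gui13b}], the vector
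$\mathbf{L}$ still contains $\psi_1(0)$ and $\psi_2(0)$, that is, the constant
$c$. Proposition 4.2 of that paper computes these constants from the series at
$z=0$, as quotients. Theorem \ref{main} covers $z=0$, and we now add a proof that
the denominator of these quotients does not vanish.

Let $f_1$, $f_2$ be bounded functions on $[0,+\infty)$. Let
$\mathbf{X}=(X_1\;\;X_2)^T$ be the sum of the series \eqref{series} when
$(J_1,J_2)$ is replaced by $(f_1,f_2)$ in \eqref{defL}, and put
$$
\Lambda[f_1,f_2]=\lambda_1X_1(0)-\lambda_2X_2(0).
$$
The proof of Theorem \ref{main} shows that $\mathbf{X}$ is well defined and that
any bounded solution of the modified equation \eqref{equ} equals $\mathbf{X}$.
The form $\Lambda$ is linear and depends only on the rates. Since $x_j>2\delta$,
there is a constant $C'$ with
\begin{equation}
|\Lambda[f_1,f_2]|\leq C'\sup_{x\geq2\delta}\big(|f_1(x)|+|f_2(x)|\big).
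\label{cont}
\end{equation}

\begin{prop}
\label{const}
\textbf{a)} We have $\Lambda[1,-1]\neq1$ and
$$
c=(1-\varrho)\,\frac{\Lambda[\lambda_1-q_1,\lambda_2-q_2]}{1-\Lambda[1,-1]}.
$$

\textbf{b)} For $s>0$,
$$
G_1(s)=\frac{J_1(s)-H(s,\xi_2^+(s))}{s-\xi_2^+(s)},\qquad
G_2(s)=\frac{J_2(s)+H(\xi_1^+(s),s)}{s-\xi_1^+(s)},
$$
and $\P(U_j=0)=1-\varrho+\lim_{s\downarrow0}G_{3-j}(s)$.
\end{prop}

\begin{proof}
\textbf{a)} Theorem \ref{main} and \eqref{J} give
$$
c=\Lambda[J_1,J_2]=(1-\varrho)\Lambda[\lambda_1-q_1,\lambda_2-q_2]+c\,\Lambda[1,-1],
$$
so we only have to show that $\Lambda[1,-1]\neq1$. Let $\tau$ be the first time
at which the system is empty. For $n\geq1$, define
$$
\nu_n(\cdot)=\E_{(n,0)}\int_0^\tau\ind_{\{\mathbf{U}_t\in\,\cdot\,\}}\mathrm{d}t
-\E_{(0,n)}\int_0^\tau\ind_{\{\mathbf{U}_t\in\,\cdot\,\}}\mathrm{d}t,
$$
where the subscript is the initial state. This is a finite signed measure on
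$\mathcal{U}$ with no mass at the origin. Define $F_j$, $G_j$, $M_j$ and $H$ with
$\nu_n$ in place of $\Phi$, and write $c_n$ for the new value of $H(0,0)$.

Identity \eqref{gen} was obtained by integrating bounded pointwise identities, so
it holds for $\nu_n$. By \eqref{Dynkin}, its left-hand side is now
$\theta(0,n)-\theta(n,0)=e^{-ns_2}-1$. For the test function with indexes
exchanged, the left-hand side is $1-e^{-ns_1}$. Thus \eqref{bal1} and
\eqref{bal2} hold for $\nu_n$ with $(J_1,J_2)$ replaced by $(f,-f)$, where
$$
f(s)=1+c_n-e^{-ns}.
$$
The proof of Proposition \ref{funct} used only these two equations, and the new
$\mathbf{M}$ is bounded. Hence, by \eqref{cont},
$$
c_n=\Lambda[f,-f]=(1+c_n)\,\Lambda[1,-1]+O(e^{-2\delta n}).
$$
If $\Lambda[1,-1]=1$, this says that $1=O(e^{-2\delta n})$, which fails for large
$n$.

\textbf{b)} Apply \eqref{bal2} at $(s,\xi_2^+(s))$ and \eqref{bal1} at
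$(\xi_1^+(s),s)$. The denominators are positive by Lemma \ref{zeros}.a. Finally,
$\P(U_j=0)=1-\varrho+G_{3-j}(0)$, and $G_{3-j}$ is right-continuous at 0 by
monotone convergence.
\end{proof}

For $s_1,s_2>0$, equations \eqref{bal1} and \eqref{bal2} now give $F_j$ off the
curve $K_j=0$, and on it by continuity. The Laplace transform of $\Phi$ is thus
expressed in terms of the four rates.


\section{Conclusion}


For Poisson arrivals, exponential service times and $\varrho<1$, the semi-group
expansion of [\textbf{Gui13b}] follows from Dynkin's formula for one test
function and from elementary real bounds on two zeros of each kernel. The same
test function, applied to the transient process, shows that the remaining
constant is determined for all such rates.

We have not treated the complex singularities of the transforms or the tail
asymptotics of the workloads. These are studied in Sections 5 and 6 of
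[\textbf{Gui13b}] by a separate argument.


\section{References}


\textbf{[Ada22]} I.~Adan, O.~Boxma, J.~Resing, \textit{Functional equations with
multiple recursive terms}, Queueing Systems 102, 7--23, 2022

\textbf{[Asm03]} S.~Asmussen, \textit{Applied Probability and Queues}, 2nd
edition, Springer, 2003

\textbf{[Bra23]} A.~Braverman, J.G.~Dai, M.~Miyazawa, \textit{The BAR approach
for multiclass queueing networks with SBP service policies}, arXiv:2302.05791,
2023

\textbf{[Dav84]} M.H.A.~Davis, \textit{Piecewise-deterministic Markov processes:
a general class of non-diffusion stochastic models}, Journal of the Royal
Statistical Society, Series B 46, 353--388, 1984

\textbf{[Dim25]} I.~Dimitriou, I.J.B.F.~Adan, \textit{On vector-valued functional
equations with multiple recursive terms}, arXiv:2507.01871, 2025

\textbf{[Gui13a]} F.~Guillemin, A.~Simonian, \textit{Stationary analysis of the
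Shortest Queue First service policy}, arXiv:1305.3490, 2013

\textbf{[Gui13b]} F.~Guillemin, A.~Simonian, \textit{Stationary analysis of the
``Shortest Queue First'' service policy: the asymmetric case}, arXiv:1305.3496,
2013

\textbf{[Miy11]} M.~Miyazawa, \textit{Light tail asymptotics in multidimensional
reflecting processes for queueing networks}, TOP 19, 233--299, 2011

\end{document}
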